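# Size-Independent Local Intervals for Confidence Bounds in Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credal network turns intervals for the parameters of a Bayesian network into an interval for a posterior probability. If the parameter intervals are estimated, is the result a confidence interval? The usual way to ensure this is to widen all $m$ parameter intervals until they are likely to be correct simultaneously, which takes about $\sqrt{2\ln m}$ standard errors. We show that the dependence on $m$ is unnecessary, provided that the graph is correct, the query is fixed in advance, and the parameters are estimated independently. For counts with prespecified sample sizes, we construct local intervals that give the posterior interval at least 95% coverage, for every network and every sample size. For large counts they extend at most $2.1+o(1)$ standard errors from the estimate, whereas a single parameter already needs $1.96$. A similar result holds for assessments with normal errors of known variance on the log-odds scale. The guarantees hold even when the credal network almost certainly excludes the true network.

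## 1 INTRODUCTION

A posterior probability in a Bayesian network is a quotient of two multilinear functions of the network's parameters, known as a sensitivity function [7]. A *credal network* [5] lets the parameters range over sets and reports the extremes of this function. Bolt, De Bock and Renooij [1] showed that the graph and the query often determine where in a local set an extreme is attained, so that the set can be replaced by one distribution. Bolt and Renooij [2] later developed this categorisation further. For some networks, each bound is then the output of a single Bayesian network.

We ask what such bounds say about the *true* posterior probability when the local sets are estimated. Suppose that each of a thousand parameters receives a 95% confidence interval. About fifty intervals will be wrong, so the credal network will almost certainly exclude the true network. Do its lower and upper probabilities nevertheless enclose the true answer?

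The standard route to a finite-sample guarantee avoids this question by dividing the permitted error over the $m$ parameters. This Bonferroni correction also underlies the closely related learning of interval Markov models, for which Meggendorfer et al. [10] give sharper local intervals and structural savings. Its cost grows with the model: for $m=1000$, a 95% guarantee takes $4.06$ standard errors per parameter. The error bars of Van Allen et al. [14] need no correction, but are justified asymptotically, for a fixed network. In robust optimisation it is known, again asymptotically, that a set of models can give valid bounds without containing the true model [6, 9]. We know of no earlier finite-sample result that keeps the local intervals independent of the size of an arbitrary network.

In this paper we prove such a result. We assume a correct graph, a query chosen independently of the data, and independent local estimates. Theorem 1 gives a condition on each separate interval under which either posterior bound fails with probability at most $\alpha$. Theorem 2 meets this condition for counts with prespecified sample sizes, and Theorem 3 meets it for normal errors of known variance on the log-odds scale. For a two-sided 95% guarantee and large counts, the $4.06$ above becomes $2.1+o(1)$, for every $m$.

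As in [1], our proof replaces each local set by a single distribution. Since the direction of a parameter's effect is generally unknown, we make the replacement at random, with a law weighted by the sensitivity function's own numerator and denominator. This choice is made only in the proof; the user runs ordinary credal inference. Geometrically, we show that a noisy point is close, in every coordinate, to a multilinear zero set through its mean. The closest result of this kind known to us is Klartag's [8], which concerns Euclidean neighbourhoods of complex-analytic sets and uses a different method.

Section 2 fixes notation. Section 3 proves the general guarantee and an inequality for the normal distribution. Section 4 constructs the intervals and examines special cases, and Section 5 lists what remains open.

## 2 NOTATION

We write $\Pr$ for probabilities in a network, and $\mathbb P$ and $\mathbb E$ for the randomness in estimating it. The probability of interest is $\Pr(\mathbf h\mid\mathbf e)$, where $\mathbf h$ and $\mathbf e$ assign values to disjoint sets of variables. We abbreviate $\mathbb E[Y\,1_B]$ to $\mathbb E[Y;B]$. A standard normal variable $Z$ has density $\varphi$ and distribution function $\Phi$. For real random variables or their laws, $Y\preceq Y'$ means that $\mathbb P(Y\le t)\ge \mathbb P(Y'\le t)$ for all $t$.

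Throughout, $0<\alpha\le 1/2$ and $K=(1-\alpha)/\alpha$. With $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, let

$$\psi(t)=t^+ + K\,t^- .$$

This function is subadditive and positively homogeneous, and $\psi(-t)\le K\psi(t)$. A *weight* is a function $w(t)=\psi(a+bt)$ with real $a,b$. Weights remain weights under affine substitutions. If $Q$ is a distribution with $\int w\,dQ>0$, its *tilt* $Q^w$ is the distribution proportional to $w\,dQ$.

## 3 COVERAGE PROPERTIES OF SENSITIVITY FUNCTIONS

We first describe the parameters and their credal sets. We then derive a global guarantee from a local condition, and quantify that condition for the normal distribution.

### 3.1 Network preliminaries

Consider a variable $V$ with values $v_1,\dots,v_k$ and a parent configuration $\boldsymbol\pi$. We describe its local distribution by the parameters

$$q_j=\Pr(v_j\mid V\in\{v_j,\dots,v_k\},\boldsymbol\pi),\qquad j<k.$$

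For binary $V$ this is the usual parameter. The parameters of the whole network form a vector $\vec q\in[0,1]^m$, whose true value is $\vec\theta$. Each parameter occurs at most once in the product for a joint probability, as $q_i$ or as $1-q_i$. The sensitivity function is therefore

$$\Pr(\mathbf h\mid\mathbf e)(\vec q)=\frac{N(\vec q)}{D(\vec q)},\qquad 0\le N\le D,$$

where $N=\Pr(\mathbf{he})$ and $D=\Pr(\mathbf e)$ are *multilinear*, that is, affine in each coordinate. We assume that $D(\vec\theta)>0$.

Intervals $I_i=[L_i,U_i]$ for the parameters define a credal network. Its local credal sets are polytopes, since a bound on a parameter is a linear constraint on the local distribution. The probabilities $\underline{\Pr}(\mathbf h\mid\mathbf e)$ and $\overline{\Pr}(\mathbf h\mid\mathbf e)$ are the infimum and supremum of $N/D$ over the points of the box $I_1\times\dots\times I_m$ with $D>0$. If there are no such points, they are $0$ and $1$. A bound *fails* if it lies strictly on the wrong side of $\Pr(\mathbf h\mid\mathbf e)(\vec\theta)$.

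### 3.2 Guaranteed coverage from a local condition

Our local condition asks that an interval can accommodate every tilt of some unbiased estimate.

**Definition 1 (Bracket)** *A random interval $[L,U]\subseteq[0,1]$ is an $\alpha$-bracket for $\theta$ if*

1. *it is distributed as $[L(T),U(T)]$, with $T$ uniform on $(0,1)$ and both functions non-decreasing; and*
2. *there is a distribution $Q$ on $[0,1]$ with mean $\theta$ such that $L\preceq Q^w\preceq U$ for every weight $w$ with $\int w\,dQ>0$.*

The distribution $Q$ may depend on the unknown $\theta$. A fixed interval containing $\theta$ is a bracket, with $Q$ the point mass at $\theta$. Parameters that are known exactly are therefore allowed.

The following proposition states that independent brackets can jointly accommodate a tilt by any multilinear function.

**Proposition 1** *Let $I_1,\dots,I_m$ be independent $\alpha$-brackets, with associated distributions $Q_1,\dots,Q_m$ and product $Q$. Let $G$ be multilinear with $\int\psi(G)\,dQ>0$. Then the intervals can be coupled with a random vector $\vec Y$, of law proportional to $\psi(G)\,dQ$, so that almost surely $Y_i\in I_i$ for all $i$.*

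**Proof.** Let $\nu$ be the required law. If all coordinates except $q_i$ are fixed, then $\psi(G)$ is a weight $w$ in $q_i$. Hence, for every $t$,

$$\mathbb P(U_i\le t)\int w\,dQ_i\ \le\ \int_{q_i\le t} w\,dQ_i\ \le\ \mathbb P(L_i\le t)\int w\,dQ_i .$$

This is trivially true also when $\int w\,dQ_i=0$. Integrate over $q_{i+1},\dots,q_m$ with respect to $Q_{i+1},\dots,Q_m$, and normalise. We find that the conditional law of $q_i$ given $q_1,\dots,q_{i-1}$ under $\nu$ lies between $L_i$ and $U_i$ in the order $\preceq$.

Now represent the intervals by independent uniform variables $T_1,\dots,T_m$, and use the sequential quantile construction of Rosenblatt [13]: let $Y_i$ be the $T_i$-quantile of this conditional law, given $Y_1,\dots,Y_{i-1}$. Since $T_i$ is independent of these earlier coordinates, $\vec Y$ has law $\nu$. Stochastically ordered laws have ordered quantile functions, so $L_i(T_i)\le Y_i\le U_i(T_i)$ almost surely. □

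We now choose $G$ so that the random point tends to lie on the correct side of the true posterior probability.

**Theorem 1** *Consider a Bayesian network and a fixed probability of interest $\Pr(\mathbf h\mid\mathbf e)$, with $\Pr(\mathbf e)>0$. Let $I_1,\dots,I_m$ be independent $\alpha$-brackets for its parameters. Then each of the bounds $\underline{\Pr}(\mathbf h\mid\mathbf e)$ and $\overline{\Pr}(\mathbf h\mid\mathbf e)$ fails with probability at most $\alpha$. The same holds for any random intervals that contain $I_1,\dots,I_m$.*

**Proof.** Let $\mu=N(\vec\theta)/D(\vec\theta)$ and $F=N-\mu D$. For the lower bound, it suffices to show that with probability at least $1-\alpha$ the box contains a point with $D>0$ and $F\le0$. Enlarging the box preserves this property.

The function $F$ is multilinear and $Q$ is a product measure with mean $\vec\theta$. Therefore $\int F\,dQ=F(\vec\theta)=0$, that is,

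$$\int F^+\,dQ=\int F^-\,dQ .$$

If these integrals are positive, apply Proposition 1 with $G=F$. The resulting point of the box satisfies

$$\mathbb P\big(F(\vec Y)<0\big)=\frac{K\int F^-\,dQ}{\int F^+\,dQ+K\int F^-\,dQ}=\frac K{K+1}=1-\alpha .$$

Moreover, $F<0$ implies $D>0$, because $0\le N\le D$.

If the integrals vanish, then $F=0$ almost surely under $Q$. Apply Proposition 1 with $G=D$, for which $\int\psi(D)\,dQ=D(\vec\theta)>0$. Then $D(\vec Y)>0$ and $F(\vec Y)=0$ almost surely.

Replacing $F$ by $-F$ gives the claim for the upper bound. □

The theorem places no restriction on the graph, the numbers of values, the unobserved variables, or the rarity of the evidence. Multilinearity is what makes this possible, and monotonicity would not be enough. For the function $\max_i q_i$ with all $\theta_i$ equal, a single interval that lies too high makes the lower bound fail.

### 3.3 Tilts of the normal distribution

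The width of a bracket is governed by how far a tilt can move a distribution. Our next proposition bounds this distance for the normal distribution, at the level needed for two-sided 95% coverage.

**Proposition 2** *Let $\alpha=1/40$, so that $K=39$. Every tilt $\nu$ of $\mathcal N(0,1)$ by a non-zero weight satisfies $\mathcal N(-2.1,1)\preceq\nu\preceq\mathcal N(2.1,1)$.*

**Proof.** By reflection, it suffices to prove the second relation. Constant weights are trivial. Every other weight is a multiple of $\psi(c-t)$ or $\psi(t-c)$ for some $c$. The ratio of the former to the latter is non-decreasing in $t$, so the former gives the stochastically larger tilt. We may thus take $w(t)=(c-t)^++39(t-c)^+$.

*Reduction to one inequality.* Put $z=2.1$ and

$$g(c)=\mathbb E(c-Z)^+=\varphi(c)+c\,\Phi(c),\qquad W=\mathbb E\,w(Z)=g(c)+39\,g(-c).$$

We must show that $\Delta(t)=\nu((-\infty,t])-\Phi(t-z)$ is non-negative. This function vanishes at $\pm\infty$, and its derivative has the sign of

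$$w(t)/W-e^{zt-z^2/2}.$$

This expression is decreasing on $(-\infty,c]$ and concave on $[c,\infty)$. It is negative at $c$ and for large $t$. If it is never positive on $[c,\infty)$, then $\Delta$ rises and then falls to zero, and we are done. Otherwise $\Delta$ has just one local minimum, at $c+\delta$, where $\delta\in(0,1/z)$ solves

$$\delta e^{-z\delta}=b(c),\qquad b(c)=\big(g(c)/39+g(-c)\big)e^{zc-z^2/2}. \tag{1}$$

Since $\Delta(c+\delta)\ge g(c)/W-\Phi(c+\delta-z)$, it suffices to prove that

$$\lambda(c)+\Lambda(z-\delta-c)\ \ge\ \ln 39=3.663\ldots, \tag{2}$$

where $\lambda(c)=\ln\frac{g(c)}{g(-c)}$ and $\Lambda(c)=\ln\frac{\Phi(c)}{\Phi(-c)}$ are odd and increasing.

*The derivatives.* Direct differentiation gives

$$\frac1{\lambda'(c)}=\frac{g(c)g(-c)}{\varphi(c)},\qquad \frac1{\Lambda'(c)}=\frac{\Phi(c)\Phi(-c)}{\varphi(c)}.$$

The numerators are the integrals over $s,t>0$ of $st\,\varphi(c-s)\varphi(c+t)$ and of $\varphi(c-s)\varphi(c+t)$. Use the identity $\varphi(c-s)\varphi(c+t)=\varphi(c)\varphi(c+t-s)e^{-st}$, and change variables to $t-s$ and $st$, with Jacobian $s+t$. This yields

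$$\frac1{\lambda'(c)}=\mathbb E\big((Z+c)^2+4\Gamma_2\big)^{-1/2},\qquad \frac1{\Lambda'(c)}=\mathbb E\big((Z+c)^2+4\Gamma_1\big)^{-1/2},$$

where $\Gamma_k$ is a gamma variable of shape $k$ and scale one, independent of $Z$. Both derivatives therefore increase with $|c|$, and

$$|c|\le\Lambda'(c)\le\lambda'(c)\le\sqrt{c^2+9}. \tag{3}$$

The first inequality follows from $|c|\,\Phi(-|c|)\le\varphi(c)$, the second from $\Gamma_1\preceq\Gamma_2$, and the third from Jensen's inequality.

*Bounds on $\delta$.* The normal mean excess $g(-c)/\Phi(-c)$ decreases with $c$, and at $c=1.2$ it exceeds $0.48>1/z$. Hence $g(-c)e^{zc}$, and with it $b(c)$, increases for $c\le1.2$. Equation (1) then gives the bounds $\delta\le\delta_0$ in Table 1.

Table 1: Bounds on $\delta$, valid for all $c\le c_0$.

| $c_0$ | $b(c_0)$ is below | $\delta_0$ | $\delta_0e^{-z\delta_0}$ is above |
|---|---|---|---|
| 0 | 0.046 | 0.06 | 0.052 |
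| 1 | 0.101 | 0.14 | 0.104 |
| 1.2 | 0.122 | 0.20 | 0.131 |

*Verification of (2).* We distinguish four ranges.

- For $c=-t\le0$, the left side is at least $\Lambda(2.04+t)-\lambda(t)$. By (3), this increases for $t\ge1.2$. On $[0,1.2]$, convexity bounds it from below by $\Lambda(2.04)+t\Lambda'(2.04)-t\lambda(1.2)/1.2$. This exceeds $3.68$, since $\Lambda(2.04)>3.85$, $\Lambda'(2.04)>2.45$ and $\lambda(1.2)<3.11$.
- For $0\le c\le1$, the left side is at least $\lambda(c)+\Lambda(1.96-c)$. This increases with $c$, since $\lambda'(0)=\sqrt{2\pi}>2.4>\Lambda'(1.96)$. At $c=0$ it exceeds $\ln39$, since $\Phi(-1.96)<1/40$.
- For $1\le c\le1.2$, the left side is at least $\lambda(1)+\Lambda(0.7)>2.56+1.14$.
- For $c\ge1.2$, we use $\delta<1/z<0.5$. The left side is at least $\lambda(c)+\Lambda(1.6-c)$, which increases by (3) because $|1.6-c|\le c$. At $c=1.2$ it exceeds $3.10+0.64$.

Inequality (2) holds in each case. □

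## 4 AN APPLICATION TO ESTIMATED CREDAL NETWORKS

We now construct brackets from counts and from noisy assessments, and then return to the networks studied in [1].

### 4.1 Intervals from counts

Let $X$ be binomial with $n\ge1$ trials and success probability $\theta$, and let $p$ be its mass function. For an observed count $x$, put $s=\sqrt{x(n-x)/n}$, so that $s/n$ is the usual standard error of $x/n$.

**Definition 2 (Count interval)** *Let $u_n(x)$ be the least $y\in\{0,\dots,n\}$ such that*

$$\mathbb P(X\le x)\;\mathbb E\,w(X)\ \le\ \mathbb E[w(X);X\le y] \tag{4}$$

*for all $\theta\in[0,1]$ and all weights $w$. Let $l_n(x)=n-u_n(n-x)$. The count interval for $x$ is $[\,l_n(x)/n,\ u_n(x)/n\,]$.*

The value $y=n$ always satisfies (4). The interval depends only on $n$, $x$ and $\alpha$, and for rational $\alpha$ it can be tabulated exactly. Indeed, on $\{0,\dots,n\}$ every weight is a non-negative combination of the weights $\psi(\pm(t-c))$ with $c\in\{0,\dots,n\}$. For a kink inside $[0,n]$ this follows by linear interpolation in $c$, and every other weight is a non-negative combination of $t$ and $n-t$. Condition (4) thus consists of $2(n+1)$ polynomial inequalities in $\theta$, which can be decided with Sturm sequences.

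**Proposition 3** *The count interval for $X$ is an $\alpha$-bracket for $\theta$.*

**Proof.** The left side of (4) increases with $x$, so $u_n$ and $l_n$ are non-decreasing. Taking $w=1$ shows that $l_n(x)\le x\le u_n(x)$. Writing $X$ as a quantile of a uniform variable gives the first condition of Definition 1.

Let $Q$ be the law of $X/n$. For an integer $y$, the event $u_n(X)\le y$ is either empty or of the form $X\le x$ with $u_n(x)\le y$. Inequality (4) therefore gives $Q^w\preceq u_n(X)/n$. Exchanging successes and failures gives $l_n(X)/n\preceq Q^w$. □

The next two propositions bound $u_n(x)-x$. By symmetry, they also bound $x-l_n(x)$. The first holds for all counts and all levels.

**Proposition 4** *Let $A=\ln(2/\alpha)$. Then $u_n(x)\le x+3\big\lceil s\sqrt{A/2}+3A/2\big\rceil$.*

**Proof.** By continuity we may take $0<\theta<1$. Subtracting $\mathbb P(X\le x)\,\mathbb E[w(X);X\le y]$ from both sides turns (4) into

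$$\sum_{i\le x,\ j>y}p(i)\,p(j)\,w(j)\ \le\ S,\qquad S=\mathbb P(X>x)\,\mathbb E[w(X);X\le y]. \tag{5}$$

Let $r\ge1$ be any integer with $x+3r\le y<n$, and put $\varepsilon=r/(s^2+2r)$. For a pair $(i,j)$ in the sum, let $\kappa=(j-i-r)/r>2$. Then $j=\kappa(i+2r)-(\kappa-1)(i+r)$, so the properties of $\psi$ give

$$w(j)\le\kappa\,\big(w(i+2r)+K\,w(i+r)\big). \tag{6}$$

For $k\in\{r,2r\}$, writing $a_l=i+l$ and $b_l=j-k+l$, we have

$$\frac{p(i+k)\,p(j-k)}{p(i)\,p(j)}=\prod_{l=0}^{k-1}\left(1+\frac{(j-i-k)(n+1)}{(a_l+1)(n-b_l)}\right).$$

Each denominator is at most $(x+2r)(n-x)\le n(s^2+2r)$. The product is thus at least $(1+\kappa\varepsilon)^r$ for $k=r$. For $k=2r$ it is at least $(1+(\kappa-1)\varepsilon)^{2r}\ge(1+\kappa\varepsilon)^r$. Together with (6), this shows that $p(i)p(j)w(j)$ is at most

$$\frac{\kappa}{(1+\kappa\varepsilon)^{r}}\Big(p(j-2r)\,p(i+2r)\,w(i+2r)+K\,p(j-r)\,p(i+r)\,w(i+r)\Big).$$

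Since $j-k>x$ and $i+k\le y$, the terms in parentheses sum to at most $(1+K)S=S/\alpha$ over all pairs. For every $\eta>0$, therefore,

$$\text{the pairs with }\kappa(1+\kappa\varepsilon)^{-r}\le\eta\text{ contribute at most }\eta S/\alpha\text{ to (5).} \tag{7}$$

Now take $r=\lceil s\sqrt{A/2}+3A/2\rceil$ and $y=x+3r$. If $y\ge n$, there is nothing to prove. Our choice gives $2r^2\ge A(s^2+3r)$. As $A>4/3$, it follows that $2\varepsilon(r-1)\ge1$, so $\kappa(1+\kappa\varepsilon)^{-r}$ decreases for $\kappa\ge2$. Using $\ln(1+2\varepsilon)\ge2\varepsilon/(1+\varepsilon)$, its value at $\kappa=2$ is at most

$$2\exp\big(-2r^2/(s^2+3r)\big)\le 2e^{-A}=\alpha .$$

Statement (7) with $\eta=\alpha$ proves (5). □

The constants in this bound are generous. For large counts, the constant of Proposition 2 takes over.

**Proposition 5** *Let $\alpha=1/40$. For every $z>2.1$ there is an $s_0$ such that $u_n(x)\le x+zs$ for all $n$ and $x$ with $s\ge s_0$.*

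**Proof.** Otherwise there is a sequence of instances $(n,x,\theta,w)$, with $s\to\infty$ and $0<\theta<1$, that violate (4) for $y=x+\lfloor zs\rfloor$. Both $x$ and $n-x$ are at least $s^2$, so points within $O(s)$ of $x$ eventually lie in $(0,n)$. Passing to a subsequence, we may assume that $\tau=(n\theta-x)/s$ converges in $[-\infty,\infty]$.

*A finite limit $\tau_0$.* In this case $n\theta(1-\theta)=s^2+O(s)$. Hence $\tilde X=(X-n\theta)/s$ converges in law to $Z$, with bounded second moments. Rescale the weights so that $w(X)=\psi(a+b\tilde X)$ with $a^2+b^2=1$. Along a further subsequence, $(a,b)$ converges and defines a non-zero weight $w_0$. By uniform integrability, the violations give

$$\Phi(-\tau_0)\,\mathbb E\,w_0(Z)\ \ge\ \mathbb E[w_0(Z);Z\le z-\tau_0].$$

By Proposition 2, the right side is at least $\Phi(z-2.1-\tau_0)\,\mathbb E\,w_0(Z)$. This contradicts $z>2.1$.

*An infinite limit.* We use the notation of the previous proof, with $r=\lfloor(y-x)/3\rfloor$. Then $r\varepsilon\to z^2/9$, and

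$$\kappa(1+\kappa\varepsilon)^{-r}\le\frac{1}{\binom r2\varepsilon^2\kappa}=O(1/\kappa).$$

By (7), there is a constant $M>z$ such that the pairs with $j-i>Ms$ eventually contribute at most $S/2$ to (5).

In the remaining pairs, both $i$ and $j$ lie within $Ms$ of $x$. Let $\pm$ denote the sign of $\tau$. The mode of $p$ is within one of $n\theta$, so eventually $p(i)\le p(i\pm r)\le p(i\pm2r)$. Extrapolating as in (6) gives $w(j)\le C\,(w(i\pm r)+w(i\pm2r))$ for a constant $C$. These pairs therefore contribute at most $2C\rho S$, where

$$\rho=\frac{\mathbb P(y<X\le x+Ms)}{\mathbb P(X>x)}.$$

If $\tau\to+\infty$, then $p$ increases from $x$ over a distance of at least $\tau s-1$, so $\rho=O(1/\tau)$. If $\tau\to-\infty$, then for $x\le t<n$,

$$\frac{p(t)}{p(t+1)}\ge\frac{x(1-\theta)}{(n-x)\theta}=1+\frac{x-n\theta}{(n-x)\theta}\ge1+\frac{|\tau|}s ,$$

so $\rho\le(1+|\tau|/s)^{-(y-x)}=O(1/|\tau|)$. In both cases $\rho\to0$. Hence (5) eventually holds, which is a contradiction. □

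Counts are often taken from one table of complete records. A record is a *trial* for the parameter $\Pr(v_j\mid V\in\{v_j,\dots,v_k\},\boldsymbol\pi)$ if it satisfies the condition, and a *success* if moreover $V=v_j$. The numbers of trials are then random and dependent, which we handle with *quotas*.

Before seeing the records, fix a quota $n$ for each parameter, for example from an independent pilot sample. Use the first $n$ trials for that parameter. If the records fall $d\ge0$ trials short of the quota, and the trials used contain $x$ successes, report

$$[\,l_n(x)/n,\ u_n(x+d)/n\,]. \tag{8}$$

This allows for every completion of the missing trials, as in [12]. If the quota is filled, it is the count interval.

**Theorem 2** *Consider a Bayesian network with known graph and a fixed probability of interest $\Pr(\mathbf h\mid\mathbf e)$, with $\Pr(\mathbf e)>0$. Let the local intervals be either*

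- *count intervals from independent binomial samples of prespecified sizes; or*
- *the intervals (8) from independent complete records of the network, with prespecified quotas.*

*Then each posterior bound fails with probability at most $\alpha$, so that*

$$\mathbb P\Big(\underline{\Pr}(\mathbf h\mid\mathbf e)\le\Pr(\mathbf h\mid\mathbf e)(\vec\theta)\le\overline{\Pr}(\mathbf h\mid\mathbf e)\Big)\ge1-2\alpha .$$

*For $1-2\alpha=0.95$, each end of a count interval is at most $2.1+o(1)$ standard errors from $x/n$ as $s\to\infty$.*

**Proof.** The first design is covered by Proposition 3 and Theorem 1, and the width by Proposition 5.

For the second design, give each parameter $\theta_i$ its own infinite sequence of independent coins with that success probability. Generate each record in topological order, taking the next unused coin of a parameter whenever that parameter is needed. Every coin is fresh, so the records are independent and have the correct law.

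Let $X_i$ count the successes among the first $n_i$ coins of parameter $i$, whether they were used or not. The $X_i$ are independent binomial variables, and $x_i\le X_i\le x_i+d_i$. By monotonicity, the interval (8) contains the count interval for $X_i$. Theorem 1 now applies. □

Only the description of the width is asymptotic; the coverage holds at every sample size. The constant is also close to optimal. Applying Theorem 1 to a single parameter shows that $\mathbb P(X\le x)\le\alpha$ whenever $\theta>u_n(x)/n$, and symmetrically at the lower end. A count interval therefore contains the Clopper–Pearson interval [4], which for $\alpha=1/40$ and large counts extends about $1.96$ standard errors. In that regime, passing from one parameter to arbitrarily many costs less than 8% in local width.

### 4.2 Intervals from noisy assessments

A common model for inaccurate assessments adds normal noise to the log-odds of each parameter [11]. In this model the intervals have a closed form.

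**Theorem 3** *Consider a Bayesian network with known graph and a fixed probability of interest $\Pr(\mathbf h\mid\mathbf e)$, with $\Pr(\mathbf e)>0$. Suppose that each unknown parameter $\theta_i\in(0,1)$ has an independent assessment $\hat\eta_i\sim\mathcal N(\operatorname{logit}\theta_i,\sigma_i^2)$, with $\sigma_i>0$ known. Define its interval by*

$$|\operatorname{logit}q_i-\hat\eta_i|\le z\sigma_i+\sigma_i^2/2 .$$

*Then each posterior bound fails with probability at most $1/40$ if $z=2.1$, and at most $\Phi(0.15-z)$ if $z>2.1$.*

**Proof.** First let $z=2.1$ and $\alpha=1/40$. We show that each interval is a bracket, dropping the index $i$. Both ends increase with $\hat\eta$, which gives the first condition of Definition 1.

Let $R$ have density $f(t)=\theta\varphi(t-\sigma/2)+(1-\theta)\varphi(t+\sigma/2)$, and let $Q$ be the law of

$$Y=\theta\,\varphi(R-\sigma/2)/f(R).$$

Then $\mathbb EY=\theta$ and $\operatorname{logit}Y=\operatorname{logit}\theta+\sigma R$. On the scale of $R$, the ends of the interval have the laws $\mathcal N(\pm(2.1+\sigma/2),1)$.

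Tilting by a weight in $Y$ gives $R$ a density proportional to $\psi(ae^{\sigma t/2}+be^{-\sigma t/2})\varphi(t)$, for some $a,b$. If $ab\ge0$, this is a mixture of the laws $\mathcal N(\pm\sigma/2,1)$. Otherwise it is proportional, for some $c$, to

$$\psi\Big(\pm\sinh\frac{\sigma(t-c)}2\Big)\varphi(t)=\frac12\int_{-\sigma/2}^{\sigma/2}\psi\big(\pm(t-c)\big)\,e^{\beta(t-c)}\varphi(t)\,d\beta .$$

This is a mixture of tilts of the laws $\mathcal N(\beta,1)$ with $|\beta|\le\sigma/2$. In both cases, Proposition 2 places every component between the laws of the two ends. The interval is thus a bracket, and Theorem 1 applies.

Now let $z=2.1+t$ with $t>0$. Let $B$ be the set of standardised error vectors for which the box with constant $2.1$ contains a point as in the proof of Theorem 1. Its standard Gaussian measure is at least $39/40$. By the Gaussian isoperimetric inequality [3], the points within Euclidean distance $t$ of $B$ have measure at least $\Phi(\Phi^{-1}(39/40)+t)\ge\Phi(z-0.15)$. For each such point, the box with constant $z$ contains the box with constant $2.1$ of some member of $B$, so the bound does not fail. □

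For example, take $m=1000$ and $\sigma_i=0.2$. A 95% posterior interval results from local half-widths of $0.44$ on the log-odds scale, against $0.81$ with a Bonferroni correction. The narrower credal network contains the true network with probability $(1-2\Phi(-2.2))^{1000}<10^{-12}$.

### 4.3 Special cases

Suppose that every variable outside the hypothesis is observed, and that the hypothesis variables are binary and have no hypothesis variables as parents. If $\Pr(\mathbf e)$ is positive throughout the credal network, then each bound is the posterior probability in one Bayesian network, which can be read off from the local sets [1, Section 4.3]. Under the assumptions of Theorem 2 or 3, two ordinary inferences then compute a finite-sample confidence interval.

Networks of this simple kind already show that neither the local condition nor the term $\sigma^2/2$ can simply be dropped.

**Proposition 6** *In each of the following settings, there are networks for which the upper probability fails with probability tending to one as $m\to\infty$.*

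1. *The local intervals are only required to be independent and to have coverage at least $1-\beta$, for a fixed $\beta>0$.*
2. *The assessments are as in Theorem 3, with common $\sigma$, but the intervals have a fixed log-odds half-width $t<\sigma^2/2$.*

**Proof.** In both cases take $m$ binary root variables, each true with probability $1/2$.

For the first claim, use the Wald intervals $x/n\pm zs/n$, clipped to $[0,1]$. Fix $n$ with $2^{1-n}\le\beta$, and fix $z$ so large that the interval contains $1/2$ unless $x\in\{0,n\}$. Let there be no evidence, and let $\mathbf h$ state that all roots are true. The upper probability is zero as soon as one count is zero, which happens with probability $1-(1-2^{-n})^m$.

For the second claim, give each pair of roots an observed deterministic child, stating that the two are not both true. Let $\mathbf h$ state that all roots are false. Then

$$\Pr(\mathbf h\mid\mathbf e)(\vec\theta)=\frac1{1+m},\qquad\overline{\Pr}(\mathbf h\mid\mathbf e)=\frac1{1+\sum_ie^{\hat\eta_i-t}} .$$

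By the law of large numbers, the sum divided by $m$ tends to $e^{\sigma^2/2-t}>1$. □

Our guarantees concern each query separately. They also bound by $2\alpha$ the expected fraction of missed answers in any fixed list of queries. They cannot hold for all queries at once, since in a network of $m$ unconnected roots every parameter is itself a query.

## 5 CONCLUSIONS AND FUTURE WORK

A credal network need not contain the true network in order to bound a true posterior probability. For a correct graph, a fixed query and independent local estimates, we proved that a condition on each separate interval is enough, however many parameters there are. For 95% coverage and large counts from samples of prespecified size, the number of standard errors required lies between about $1.96$ and $2.1$.

This near-optimality concerns the local intervals. The posterior interval may still be conservative, and for a fixed network with abundant data, asymptotic error bars can be much narrower. The cost of computing the bounds remains that of credal inference.

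Three questions remain open. We do not know whether the quotas can be replaced by the observed numbers of trials, so that no record is left unused. We do not know whether the constant $2.1$ can be lowered to the single-parameter value, or whether unmodified Clopper–Pearson intervals suffice. Finally, when parameters are shared between variables, as in dynamic networks, multilinearity is lost and a different local condition would be needed.
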